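# Approval by Touch Alone: A $q^{\log^* q}$ Bound for Stateless Humans with Screenless Security Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

An inalienable human-in-the-loop (I-HITL) protocol lets a service check that a person approved an action, even if an AI agent controls that person's computer. Breckenridge et al., who introduced the notion, classify screenless FIDO2 security keys as unable to realize it, since a touch does not identify the action. Their argument concerns one touch per request. A person holding several keys could spell out the request instead.

We determine what this costs. In our model there are no clocks, the human keeps no state between sessions, and the keys have no protected output. The agent sees every touch and can drop touches, but cannot create or reorder them. Fix a number $k\ge2$ of keys, and require security for up to $q$ approvals of $n$-bit messages, where $\log q\le n\le q$. We prove that the optimal number of touches per approval is

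$$q^{\,\log^* q\,\pm\,O(1)}.$$

Thus two keys suffice for any number of approvals fixed in advance, but no fixed number of keys achieves polynomial cost. The lower bound covers randomized, interactive protocols with arbitrary cryptography. The upper bound needs only a deterministic human and keys that sign when touched. For fixed message spaces in explicit size ranges, we obtain the exact order $\Theta(q^t)$.

## 1. Introduction

A human approval gate restrains an AI agent only if the agent cannot manufacture approvals. Breckenridge, Vilardell, Wang, Zhang and Juels [1] formalize this requirement as I-HITL. They prove that it calls for a trusted entity, and they characterize the channels this entity needs. On the human's side, an authentic channel from the human to the entity is enough: the human sends the approved message over it.

A FIDO2 security key nearly qualifies. It holds an attested signing key and uses it only when touched. It has no screen, however, so the agent can describe one action while the key signs another. For this reason [1] rejects it. Two examples show that more can be said once several touches are allowed.

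**Example 1.** A user labels two keys $0$ and $1$, and approves a four-bit message by touching them in the corresponding order. Each signature covers the preceding ones, so the service can check the order. After a single approval, the agent cannot produce a proof for any other message.

**Example 2.** The same user approves $0101$ twice. The agent decides which touches count, since a key signs only when a request is pending on it. Every four-bit string is a subsequence of $01010101$, so the agent can now obtain a proof for any message.

We call the attack in Example 2 *splicing*. The characterization in [1] does not address it, because there a message of any length is delivered or dropped as a whole. We ask whether a better encoding, or interaction, or cryptography, can prevent splicing, and at what cost to the human.

**The cost of approval by touch.** Suppose the agent can obtain $q$ approvals. The analogous problem for sets asks that no set be contained in the union of $q$ others. Cover-free families solve it with overhead polynomial in $q$ [2, 3], and one might expect the same for sequences. We show that over a fixed alphabet the overhead is superpolynomial, though only barely. Each additional factor of $q$ in the number of touches buys one more exponential in the size of the message space, until that size reaches $q$.

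### Contributions

All results hold in the model of Section 2. We write $M$ for the number of messages and $n=\lceil\log M\rceil$. We write $d$ for the number of logarithms needed to bring $\min(q,M)$ down to at most $k$.

- *An attack on every protocol:* Any protocol whose failure and forgery probabilities sum to at most $1/2$ needs $q^{d-O(1)}$ touches. The attacker only runs honest programs and drops touches. When $M>k$, no such protocol survives an unbounded number of approvals (Section 4.1).
- *A matching construction:* For $k\ge2$, there is a protocol with $n\,q^{d+O(1)}$ touches. For $k\ge4$, there is one with $qn+q^{d+O(1)}$ touches (Section 4.2).
- *Exact exponents:* For fixed $k$ and fixed $M$ in explicit ranges, the cost is $\Theta(q^t)$ for an integer $t$. With ten keys and 128-bit messages, for instance, it is $\Theta(q^2)$ (Section 4.3).

Section 5 discusses related work and Section 6 concludes. The proofs are in Appendix A.

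## 2. Threat Model

We use the four parties of [1]: a human $\mathcal H$, a platform $\mathcal P$, a service $\mathcal S$ and a trusted entity $\mathcal T$. The adversary controls $\mathcal P$, and the other parties are honest. As in [1], the adversary starts sessions on messages of its choice and sets the *external bit* that tells $\mathcal H$ whether to approve. No party has initial knowledge or a clock.

The human has one protected capability, which is to touch one of $k$ distinguishable inputs of $\mathcal T$. The adversary observes each touch and may drop or delay it. It cannot create touches or reorder them. Everything the human reads is under the adversary's control.

Our lower bound lets $\mathcal T$ run any program. In our constructions, $\mathcal T$ is just a collection of $k$ *security keys*. The platform may place a string on a key, and a touch makes that key return one signature on the string. A touch on a key with no pending string is lost.

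### 2.1 Non-goals and limitations

The lower bound needs touches that can be dropped individually. It does not apply to a sealed keypad that assembles whole messages out of the platform's reach. It also does not cover timeouts, a protected indicator light, touches hidden from the platform, or a human who carries a counter or secret between sessions.

Our constructions assume that the service knows which verification key belongs to which label. This is a setup assumption, like the association between device and human in [1]. The constructions establish what is possible and are not proposals for a user interface.

## 3. Approval by Touch

**Notation.** Logarithms are to base 2, and $\Gamma$ is an alphabet of $k$ letters. We write $v\preceq u$ if $v$ is a subsequence of $u$. A *factor* is a contiguous subsequence. Define

$$\mathrm{tw}_0(x)=x,\qquad \mathrm{tw}_{t+1}(x)=2^{\mathrm{tw}_t(x)},\qquad \log^*_k x=\min\{t\ge0:\mathrm{tw}_t(k)\ge x\}.$$

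The usual iterated logarithm is $\log^*=\log^*_1$, and $\log^*x-\log^*k\le\log^*_kx\le\log^*x$.

**Definition 1 (Touch topology).** In the topology $\tau_k$, the channel from $\mathcal H$ to $\mathcal T$ is authentic and order-preserving. Each message on it is one letter of $\Gamma$, called a *touch*. The channel from $\mathcal T$ to $\mathcal H$ is insecure, as are all channels of $\mathcal P$. The channels between $\mathcal T$ and $\mathcal S$ are secure. Messages on any channel can be dropped or delayed.

Secure channels between $\mathcal T$ and $\mathcal S$ only strengthen the lower bound. Our constructions need just an authentic channel from each key to $\mathcal S$ at enrollment.

**Protocols.** Following [1], a protocol for a message space $\mathcal M$ of size $M$ is a triple $(\mathsf{Enroll},\mathsf{Approve},\mathsf{Verify})$. The interactive procedure $\mathsf{Enroll}$ gives $\mathcal S$ a verification string $\mathsf{vk}$. The interactive procedure $\mathsf{Approve}(m)$ gives it a proof $\pi$. The proof is *valid for $m$* if $\mathsf{Verify}(\mathsf{vk},m,\pi)=1$.

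**Human.** The human runs one session at a time. A session begins with a request for a message $m$ and an external bit. If the bit is 1, the session is an *approval of $m$*. Every session starts from the same state with fresh coins, and nothing is retained from $\mathsf{Enroll}$. Within a session, the human may run any randomized interactive program, including a cryptographic one. Our constructions use none of this power.

The *honest execution on $m$* runs $\mathsf{Enroll}$ and then $\mathsf{Approve}(m)$ with a passive adversary. It contains exactly one session of $\mathcal H$, which is an approval of $m$. We require it to halt with probability 1. It is scheduled so that the machines finish their steps before the next touch is delivered. Let $D_m$ be the distribution of the word of touches made during $\mathsf{Approve}(m)$.

**Definition 2 (Security with bounded approvals).** Let $L,q\ge1$ be integers.

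- A protocol is *$(L,\delta)$-complete* if, for every $m$, with probability at least $1-\delta$ the honest execution on $m$ yields a valid proof and makes at most $L$ touches during $\mathsf{Approve}(m)$.
- It is *$(q,\varepsilon)$-binding* if every adversary that obtains at most $q$ approvals outputs a valid proof for a never-approved message with probability at most $\varepsilon$.

Approval-binding in [1] corresponds to $\varepsilon=0$ and unbounded $q$. Like [1], we treat signatures symbolically. Let $\mathrm{Cost}(k,M,q)$ be the least $L$ for which some protocol in $\tau_k$ is $(L,\delta)$-complete and $(q,\varepsilon)$-binding with $\delta+\varepsilon\le1/2$. The protocol may depend on $q$. We note below why both of our bounds also hold computationally.

## 4. Characterizing the Cost of Approval by Touch

### 4.1 Necessary touches

To splice, the attacker must find a target word as a subsequence of the words produced in other sessions. We show that a bounded number of *features* of these words is enough to guarantee this. Define

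$$J_1=k,\qquad J_{t+1}=k+2^{J_t}.$$

**Lemma 3 (Features).** For all integers $k,B,t\ge1$, there are a set $F_t$ of size $J_t$ and a map $\Phi_t$ from words of length at most $B^t$ to subsets of $F_t$, with the following property. Every such word $v$ has a factorization $v=y_1\cdots y_s$ with $s\le J_t^3B$, and features $f_1,\dots,f_s\in\Phi_t(v)$, such that

$$f_i\in\Phi_t(u)\ \Longrightarrow\ y_i\preceq u$$

for every $i$ and every word $u$ of length at most $B^t$.

The number of features does not depend on $B$, and the number of pieces is only linear in $B$. So for fixed $k$ and $t$, a word of length $L$ can be assembled from $O(L^{1/t})$ words, each of which shares one suitable feature with it.

The attacker picks, for each feature, the message most likely to produce it. It then asks the human to approve these messages in rotation.

**Proposition 4 (Splicing).** Consider an $(L,\delta)$-complete protocol in $\tau_k$, and let $t\ge1$. There is a list of $J_t$ messages with the following property. For every $m^*$ outside the list and every $q$, some adversary obtains at most $q$ approvals, all of listed messages, and outputs a valid proof for $m^*$ with probability at least

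$$1-\delta-2\sqrt{\frac{J_t^5\,\lceil L^{1/t}\rceil}{q}}.$$

Given the list, the adversary only runs the honest programs of at most $q+1$ executions, routes their messages, and drops touches.

The attack is efficient whenever the protocol is, so computational assumptions do not help.

**Corollary 5 (Necessary touches).** If $M>J_t$, then $\mathrm{Cost}(k,M,q)\ge\big(q/(32J_t^5)\big)^t$.

Taking $t=1$ and letting $q$ grow shows that, when $M>k$, no protocol in $\tau_k$ meets the unbounded definition of [1]. This extends their verdict on security keys to any number of touches. When $M\le k$, one key per message solves the problem.

### 4.2 Sufficient touches

**Definition 6 (Free families).** A family $(w_i)_{i\in I}$ of words is *$Q$-free* if $w_i\not\preceq w_{j_1}\cdots w_{j_r}$ whenever $r\le Q$ and $j_1,\dots,j_r\ne i$. The indices $j_1,\dots,j_r$ may repeat. Let $\Lambda_k(M,Q)$ be the least $L$ such that some $Q$-free family consists of $M$ words of length at most $L$ over $k$ letters.

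Figure 1 turns a free family $(w_m)_{m\in\mathcal M}$ into a protocol.

> **$\mathsf{Enroll}$**
> 1. Each key $a\in\Gamma$ generates $(\mathsf{sk}_a,\mathsf{vk}_a)$ and sends $\mathsf{vk}_a$ to $\mathcal S$ authentically.
> 2. $\mathcal S$ outputs $\mathsf{vk}=(\mathsf{vk}_a)_{a\in\Gamma}$.
>
> **$\mathsf{Approve}(m)$ by touch**, where $w_m=a_1\cdots a_\ell$
> 1. $\mathcal S$ sends $m$ to $\mathcal P$, which shows $\mathcal H$ a request for $m$.
> 2. If the external bit is 1, $\mathcal H$ touches $a_1,\dots,a_\ell$ in order. Otherwise it does nothing.
> 3. Before the $j$-th touch, $\mathcal P$ places $c_j=(m,\sigma_1,\dots,\sigma_{j-1})$ on key $a_j$. The touch returns $\sigma_j=\mathsf{Sign}(\mathsf{sk}_{a_j},c_j)$.
> 4. $\mathcal P$ sends $\pi=(\sigma_1,\dots,\sigma_\ell)$ to $\mathcal S$.
>
> **$\mathsf{Verify}(\mathsf{vk},m,\pi)$** accepts if, for every $j\le\ell$, $\sigma_j$ is a signature on $c_j$ under $\mathsf{vk}_{a_j}$.

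*Figure 1. Approval with $k$ screenless security keys.*

**Proposition 7 (Security).** If $(w_m)$ is $q$-free and its words have length at most $L$, then the protocol of Figure 1 is $(L,0)$-complete and $(q,0)$-binding. With a concrete signature scheme, an adversary that breaks binding with probability $\varepsilon$ yields, with polynomial overhead, an EUF-CMA forger that succeeds with probability at least $\varepsilon/k$.

It remains to construct short free families. We treat the words of one free family as new letters. For each half-size subset of these letters, we list the subset and repeat the list $Q$ times. This step makes the family exponentially larger and multiplies its length by roughly $Q$. Once the family has $\mathrm{poly}(q)$ words, a single outer encoding handles messages of any length.

**Proposition 8 (Sufficient touches).** There is an absolute constant $c$ such that the following holds. Let $k,M,q\ge2$, $n=\lceil\log M\rceil$ and $d=\log^*_k\min(q,M)$. Then $\Lambda_k(M,q)\le n\,q^{d+c}$. If $k\ge4$, then also $\Lambda_k(M,q)\le qn+q^{d+c}$.

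### 4.3 The characterization

The two bounds agree up to an additive constant in the exponent and the dependence on $n$.

**Theorem 9.** There is an absolute constant $c$ such that, for all $k,M,q\ge2$, with $n=\lceil\log M\rceil$ and $d=\log_k^*\min(q,M)$,

$$q^{\,d-c}\ \le\ \mathrm{Cost}(k,M,q)\ \le\ n\,q^{\,d+c}.$$

In particular, if $k\ge2$ is fixed and $\log q\le n\le q$, then $\mathrm{Cost}(k,2^n,q)=q^{\log^*q\pm O(1)}$.

For fixed message spaces in certain ranges we can remove the constant from the exponent. Define

$$A_0=k,\qquad A_{t+1}=\binom{A_t}{\lfloor A_t/2\rfloor}.$$

**Theorem 10.** Fix $k\ge2$, $t\ge1$ and $M$ with $J_t<M\le A_t$. Then $\mathrm{Cost}(k,M,q)=\Theta(q^t)$ as $q\to\infty$.

For ten keys, $J_1=10$, $J_2=1034$ and $J_3=10+2^{1034}$. Also $A_1=252$, and the bound $\binom{2a}{a}\ge4^a/(2\sqrt a)$ gives $A_2>2^{247}$ and $A_3>2^{2^{247}}$. This yields Table 1.

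| Message length $n$ in bits | Optimal touches per approval |
|---|---|
| $1\le n\le3$ | $1$ |
| $4\le n\le7$ | $\Theta(q)$ |
| $11\le n\le247$ | $\Theta(q^2)$ |
| $1035\le n\le2^{247}$ | $\Theta(q^3)$ |

*Table 1. Cost with ten keys, for fixed $n$ and $q\to\infty$. The hidden constants deteriorate quickly from row to row.*

The assumption $k\ge2$ is needed. With one key, a single approval already permits forgery with probability at least $1/2-\delta$, however many touches are used (Appendix A.2).

## 5. Related Work

**Human approval through a compromised platform:** The closest work is [1], which builds on the topologies of Basin, Radomirović and Schläpfer [4]. We take the model from [1], along with the idea of an adversary that runs private copies of honest parties. Those works decide feasibility when messages are atomic. Here the private copy of the human cannot touch anything, so its touches must be collected from the real human. Proposals for securing FIDO transactions add a protected or second display [5, 6].

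**Small trusted interfaces:** Gobioff et al. [7] observe that a trusted output and one trusted input bit together give general trusted input. Soriente, Tsudik and Uzun [8] pair devices through the timing of button presses. These rely on a display and a clock respectively, and our model has neither.

**Short authenticated strings:** Vaudenay [9] and Naor, Segev and Smith [10] authenticate a long message with a short string that is delivered intact. Proposition 4 applies to such protocols once the symbols of that string can be dropped separately. An iterated logarithm appears in [10], and in Jiang's lower bound for noisy channels [11], but there it counts rounds of interaction.

**Unreliable channels:** Accumulating old packets in order to imitate a new transmission is a classical way to prove lower bounds for channels that reorder [12, 13]. Our adversary must keep touches in order, which is why subsequences govern the answer.

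**Codes and words:** Free families are a subsequence analogue of cover-free families [2, 3]. Choosing one message per feature adapts the private-element argument used for those families. The binary words of Lemma 12 follow the multi-scale construction of Bukh and Ma [14]. The outer code in Appendix A.5 is a standard greedy deletion code; see Guruswami and Wang [15]. Greedy factorizations are a common tool for the subsequence order [16]. Quantitative forms of Higman's lemma [17] bound sequences in which no word embeds in a single later word. We know of no earlier form of Lemma 3, and no earlier determination of $\Lambda_k$.

## 6. Conclusion

In a clockless model with a stateless human, two screenless keys can bind approvals to messages for any number of approvals fixed in advance. For a fixed number of keys and growing message spaces, no protocol does so at polynomial cost. The negative assessment of security keys in [1] therefore extends to all such polynomial-cost protocols, and stops holding just beyond them.

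**Takeaway for deployers.** Unforgeable touches do not by themselves give an authentic channel for messages. An assessment of a trusted input should also ask whether the platform can suppress part of an entry.

**Open problems.** We have not determined the exponent for $M$ between $A_t$ and $J_{t+1}$. We also leave open whether the additive dependence on $n$ in Proposition 8 is possible with two or three keys, and how much a human gains from remembering a session counter.

## Appendix A. Additional Lemmas and Proofs

### A.1 Features of a word

*Proof of Lemma 3.* Write $r_t=J_t^3B$. We use induction on $t$.

For $t=1$, let $F_1=\Gamma$ and let $\Phi_1(u)$ be the set of letters in $u$. Cut $v$ into its at most $B$ letters, each serving as its own feature.

Assume the lemma for $t$. For a word $y$ of length at most $B^t$, call the set $\Phi_t(y)$ its *color*. There are $2^{J_t}$ possible colors. The induction hypothesis implies

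$$y,u_1,\dots,u_{r_t}\text{ all have the same color}\ \Longrightarrow\ y\preceq u_1\cdots u_{r_t},\tag{1}$$

because the $i$-th piece of $y$ embeds in $u_i$.

*The new features.* Say that a color is *frequent* in $u$ if $u$ has $r_t$ non-overlapping nonempty factors, each of length at most $B^t$ and of that color. Let $F_{t+1}$ be the disjoint union of $\Gamma$ and the set of colors, so $|F_{t+1}|=J_{t+1}$. Let $\Phi_{t+1}(u)$ consist of the letters in $u$ and the colors frequent in $u$. By (1),

$$\text{the color of }y\text{ is frequent in }u\ \Longrightarrow\ y\preceq u.\tag{2}$$

*The factorization.* Fix $v$ with $|v|\le B^{t+1}$. Call a word *good* if it is empty, or if it has length at most $B^t$ and its color is frequent in $v$. Starting from $v$, repeatedly cut off the shortest prefix that is not good, for as long as one exists. This gives

$$v=p_1\cdots p_e\,z,\qquad p_i=z_ia_i,$$

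where $z$ and all $z_i$ are good, each $a_i$ is a letter, and no $p_i$ is good.

The pieces are the nonempty words among $z_1,a_1,\dots,z_e,a_e,z$. Assign each $a_i$ itself as its feature, and assign each of the other pieces its color. All these features lie in $\Phi_{t+1}(v)$. The required implication is immediate for letters and is (2) for colors.

*The number of pieces.* Fewer than $B$ of the $p_i$ are longer than $B^t$. Each remaining $p_i$ has a color that is not frequent in $v$. The $p_i$ are nonempty and do not overlap, so each such color occurs among them fewer than $r_t$ times. Hence $e\le B-1+2^{J_t}r_t$.

Put $J=J_t$. Since $2J^3\le4^J$ for every integer $J\ge1$, the number of pieces is at most

$$2e+1\le(2+2^{J+1}J^3)B\le(2+8^J)B\le(1+2^J)^3B\le r_{t+1}.\qquad\blacksquare$$

### A.2 The splicing attack

*Proof of Proposition 4.* Put $J=J_t$ and $B=\lceil L^{1/t}\rceil$, so that $L\le B^t$. Take $F_t$ and $\Phi_t$ from Lemma 3. For a message $m$ and a feature $f$, define

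$$p(m,f)=\Pr_{X\sim D_m}\big[\,|X|\le L\text{ and }f\in\Phi_t(X)\,\big].$$

For each $f$, choose a message $m_f$ that maximizes $p(\cdot,f)$. These $J$ messages, possibly with repetitions, form the list. Fix $m^*$ outside it.

*The adversary.* It stays passive during the real $\mathsf{Enroll}$. It then interleaves two processes.

- **Harvest.** It runs up to $q$ sessions with the real $\mathcal H$, cycling through the list and setting each external bit to 1. For each session it first simulates a fresh $\mathsf{Enroll}$ privately. It then runs $\mathsf{Approve}$ between the real $\mathcal H$ and its private copies of $\mathcal P,\mathcal T,\mathcal S$. It can do so because it sees every touch and controls every channel into $\mathcal H$.
- **Target.** It runs $\mathsf{Approve}(m^*)$ between the real $\mathcal T,\mathcal S$, the honest program of $\mathcal P$, and a private copy of $\mathcal H$ with external bit 1, following the honest schedule. Whenever a touch $a$ of the private human is due for delivery, it pauses this process and advances the harvest. It drops real touches until the next real touch $a$, lets that one reach the real $\mathcal T$, and resumes.

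The adversary gives up if the harvest ends too early. Otherwise it outputs the proof from the target process. The real human never approves $m^*$.

Let $X_1,\dots,X_q$ be the words that the harvest produces if run to the end. The human starts each session afresh and receives nothing from the target process. So these words are independent, and each has the distribution $D_m$ of its message.

Let $X^*\sim D_{m^*}$ be the word of the honest execution that uses the coins of the real enrollment and the target process. It is independent of the $X_j$. If

$$X^*\preceq X_1\cdots X_q,\tag{3}$$

then greedy matching finds an embedding, and the adversary is performing greedy matching. No party can detect a pause, so the target process then coincides with that honest execution.

*The probability of (3).* Fix $\eta>0$, and call $f$ *rare* if $p(m^*,f)<\eta/J$. With probability at least $1-\delta-\eta$, the honest execution yields a valid proof, $|X^*|\le L$, and $X^*$ has no rare feature. Condition on any such outcome. Take the pieces $y_1,\dots,y_s$ of $X^*$ and their features $f_1,\dots,f_s$ from Lemma 3.

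Group the harvest into *rounds*, each being one pass through the list. For the analysis, extend it to infinitely many independent rounds. A round contains a session on $m_{f_i}$, and

$$p(m_{f_i},f_i)\ge p(m^*,f_i)\ge\eta/J.$$

So a round contains $y_i$ as a subsequence with probability at least $\eta/J$.

Wait for a round containing $y_1$, then for a later round containing $y_2$, and so on. The total number $N$ of rounds satisfies $\mathbb E[N]\le sJ/\eta\le J^4B/\eta$. If $N\le q/J$, then (3) holds. By Markov's inequality, (3) therefore fails with probability at most $J^5B/(\eta q)$.

The attack succeeds with probability at least $1-\delta-\eta-J^5B/(\eta q)$. Take $\eta=\sqrt{J^5B/q}$. $\blacksquare$

*Proof of Corollary 5.* Since $M>J_t$, a target outside the list exists. If $\delta+\varepsilon\le1/2$, Proposition 4 gives $\lceil L^{1/t}\rceil\ge q/(16J_t^5)$. Finally, $\lceil L^{1/t}\rceil\le2L^{1/t}$ because $L\ge1$. $\blacksquare$

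**One key.** If $k=1$, any two words are comparable under $\preceq$. So any two distinct messages can be named $m$ and $m^*$ in such a way that independent samples $X\sim D_m$ and $X^*\sim D_{m^*}$ satisfy $X^*\preceq X$ with probability at least $1/2$. The adversary above, with one harvest session on $m$, then succeeds with probability at least $1/2-\delta$.

### A.3 Security of the construction

*Proof of Proposition 7.* Completeness follows from correctness of the signature scheme.

Let $(\sigma_1,\dots,\sigma_\ell)$ be valid for $m^*$, where $w_{m^*}=a_1\cdots a_\ell$, and put $c_j=(m^*,\sigma_1,\dots,\sigma_{j-1})$. By unforgeability, key $a_j$ signed $c_j$ at some point. Let $T_j$ be the first time it did so.

For $j\ge2$, the string $c_j$ was placed before time $T_j$. It contains both $c_{j-1}$ and a signature on $c_{j-1}$ under $\mathsf{vk}_{a_{j-1}}$. By unforgeability again, $T_{j-1}<T_j$.

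Each signing consumes its own touch, and touches arrive in order. So $w_{m^*}$ is a subsequence of the human's touches. These form a prefix of a concatenation of at most $q$ words of approved messages. Since the family is $q$-free, $m^*$ was approved.

With concrete signatures, this argument fails only if the adversary places or outputs a tuple containing a valid signature on a string that the relevant key has not yet signed. A forger guesses that key, simulates the other keys, and stops at the first such tuple. $\blacksquare$

### A.4 Growing a free family

The function $\Lambda_k(M,Q)$ is nondecreasing in $M$ and $Q$, and nonincreasing in $k$. Single letters show that $\Lambda_k(k,Q)=1$. To prove that a family of at least two words is $Q$-free, it suffices to consider concatenations of exactly $Q$ words.

**Lemma 11.** If $y_1\cdots y_Q\preceq u_1\cdots u_Q$, then $y_i\preceq u_i$ for some $i$.

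*Proof.* The case $Q=1$ is trivial. If $y_1\not\preceq u_1$, the image of $y_1$ ends after $u_1$. Hence $y_2\cdots y_Q\preceq u_2\cdots u_Q$, and induction applies. $\blacksquare$

**Lemma 12 (Six binary words).** $\Lambda_2(6,Q)\le2(2Q)^{11}$.

*Proof.* Put $R=2Q$ and

$$w_i=\big(0^{R^{2i}}1^{R^{2i}}\big)^{R^{6-i}},\qquad i=0,\dots,5.$$

The word $w_j$ has length $2R^{6+j}\le2R^{11}$ and has $2R^{6-j}$ runs. Also $w_i=y_i^Q$, where $y_i$ has length $4R^{5+i}$ and has $4R^{5-i}$ runs.

If $w_i$ embeds in a concatenation of $Q$ other words, Lemma 11 gives $y_i\preceq w_j$ for some $j\ne i$. If $j<i$, then $w_j$ is shorter than $y_i$. If $j>i$, then $w_j$ has fewer runs than $y_i$. Deleting letters increases neither the length nor the number of runs, so both cases are impossible. $\blacksquare$

**Lemma 13 (One exponential).** For $1\le h<K$,

$$\Lambda_k\Big(\tbinom Kh,Q\Big)\le hQ\cdot\Lambda_k(K,hQ).$$

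*Proof.* Let $w_1,\dots,w_K$ be $hQ$-free. For each $h$-element set $S\subseteq\{1,\dots,K\}$, let $y_S$ be the concatenation of the words $w_a$ with $a\in S$, in increasing order of $a$. Put $W_S=y_S^Q$.

If $W_S$ embeds in a concatenation of $Q$ other such words, Lemma 11 gives $y_S\preceq W_{S'}$ for some $S'\ne S$. Pick $a\in S\setminus S'$. Then $w_a\preceq W_{S'}$. But $W_{S'}$ is a concatenation of $hQ$ words $w_b$ with $b\ne a$, a contradiction. $\blacksquare$

**Lemma 14 (Iteration).** There is an absolute constant $C$ such that, for $k,M\ge2$ and $Q\ge1$,

$$\Lambda_k(M,Q)\le\big(CQ\log^2M\big)^{\log^*_kM+14}.$$

*Proof.* Put $M_0=M$. While $M_j>\max(k,6)$, put $h_{j+1}=\lceil\log M_j\rceil$ and $M_{j+1}=2h_{j+1}$. We have $2\lceil\log x\rceil<x$ for integers $x\ge7$, so the sequence strictly decreases. Let it stop at $M_s$.

*The number of steps.* If $M_j\le4\,\mathrm{tw}_{i+1}(k)$, then

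$$M_{j+1}\le2(\mathrm{tw}_i(k)+2)\le4\,\mathrm{tw}_i(k).$$

So within $\log_k^*M$ steps the sequence stops or is at most $4k$. If $k\ge16$, one further step brings it to at most $k$. If $k<16$, three further steps suffice, since $64\mapsto12\mapsto8\mapsto6$. Thus $s\le\log^*_kM+3$.

*The product $H=h_1\cdots h_s$.* We have $h_{j+1}=1+\lceil\log h_j\rceil$, which is at most $\sqrt{h_j}$ when $h_j\ge64$. So the terms that are at least 64 have product at most $h_1^2$. The other terms are distinct integers below 64. Hence $H=O(\log^2M)$.

*The length.* Since $M_j\le2^{h_{j+1}}\le\binom{M_{j+1}}{h_{j+1}}$, we may apply Lemma 13 at each step. This gives

$$\Lambda_k(M,Q)\le(HQ)^s\,\Lambda_k(M_s,HQ).$$

Either $M_s\le k$ or $M_s\le6$, so by Lemma 12 the last factor is at most $2(2HQ)^{11}$. The total is at most $(4HQ)^{s+11}$. $\blacksquare$

### A.5 Long messages

**Lemma 15 (Outer encodings).** Let $n,q\ge1$.

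(a) If $k\ge4$, then $\Lambda_k(2^n,q)\le qn+2q\,\Lambda_{k-2}(2q,2q)$.

(b) If $k\ge2$, then $\Lambda_k(2^n,q)\le4qn\,\Lambda_k(256q^2,2q)$.

*Proof of (a).* Reserve two letters for writing messages $x\in\{0,1\}^n$. Over the other $k-2$ letters, take a $2q$-free family of *markers* $g_1,\dots,g_{2q}$. Put

$$W_x=(g_1\,x\,g_2)(g_3\,x\,g_4)\cdots(g_{2q-1}\,x\,g_{2q}).$$

If this family is not $q$-free, Lemma 11 gives an embedding of $g_{2i-1}\,x\,g_{2i}$ in $W_z$, for some $i$ and some $z\ne x$.

The image of $g_{2i-1}$ lies within the markers of $W_z$. By freeness, it cannot lie entirely within the other $2q-1$ markers. So it uses a position of the marker $g_{2i-1}$. Likewise, the image of $g_{2i}$ uses a position of the marker $g_{2i}$.

The image of $x$ lies between these two positions and uses only reserved letters. It therefore lies in a single copy of $z$. Since $|x|=|z|$, we get $x=z$, a contradiction.

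*Proof of (b).* Put $K=256q^2$ and $N=4qn$. A uniformly random word in $\{1,\dots,K\}^N$ shares a subsequence of length $n$ with a fixed such word with probability at most

$$\binom Nn^2K^{-n}\le\Big(\frac{(4eq)^2}{256q^2}\Big)^n=\Big(\frac{e^2}{16}\Big)^n<2^{-n}.$$

So we can greedily choose $2^n$ codewords, no two of which share a subsequence of length $n$.

Take a $2q$-free family $g_1,\dots,g_K$ over $\Gamma$. For a codeword $x=x_1\cdots x_N$, put $W_x=g_{x_1}\cdots g_{x_N}$. Suppose that $W_x\preceq W_{z_1}\cdots W_{z_q}$ for codewords $z_1,\dots,z_q\ne x$, and fix an embedding. The right side consists of $qN$ *blocks*, each a copy of some $g_a$.

Let $b_i$ be the number of blocks that contain a position of the image of the $i$-th factor $g_{x_i}$. This image spans at least $b_i-1$ block boundaries, and different images span different boundaries. So $\sum_i(b_i-1)<qN$. It follows that more than $N/2$ indices $i$ have $b_i\le2q$.

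For each such $i$, freeness implies that the image meets a block that is a copy of $g_{x_i}$. Let $\rho(i)$ be the index of one such block. The map $\rho$ is nondecreasing. It takes no value three times, since otherwise the middle image would lie strictly inside a block of its own length.

So $\rho$ takes more than $N/4=qn$ values. Hence $x$ and $z_1\cdots z_q$ share a subsequence of length greater than $qn$. Then $x$ shares a subsequence of length $n$ with some $z_j$, a contradiction. $\blacksquare$

### A.6 The main bounds

We use the following estimate. For any constants $C'\ge1$ and $c'\ge0$,

$$\big(C'\log^{c'}q\big)^{\log^*q+c'}\le q^{O(1)}\qquad(q\ge2).\tag{4}$$

It holds because $\log^*q\cdot\log\log q=o(\log q)$. Note also that $d\le\log^*q$.

*Proof of Proposition 8.* If $M\le q$, then $d=\log_k^*M$. Lemma 14 and (4) give $\Lambda_k(M,q)\le q^{d+O(1)}$, which implies both claims.

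If $M>q$, then $d=\log_k^*q$. Since $256q^2\le\mathrm{tw}_3(q)$, we have $\log_k^*(256q^2)\le d+3$. For $k\ge4$, the inequalities $2q\le2^q$ and $k\le2^{k-2}$ give $\log^*_{k-2}(2q)\le d+2$. By Lemma 14 and (4), the two values of $\Lambda$ on the right sides of Lemma 15 are at most $q^{d+O(1)}$. Lemma 15 now gives both claims. $\blacksquare$

*Proof of Theorem 9.* The upper bound follows from Propositions 7 and 8.

For the lower bound, we first check that $J_t+1\le\mathrm{tw}_{t-1}(k+1)$. This is an equality for $t=1$. The inductive step follows from $k+1\le2^k\le2^{J_t}$, which gives $J_{t+1}+1\le2^{J_t+1}$. Using $k+1\le2^k$ once more, we get $J_t<\mathrm{tw}_t(k)$.

If $d\le2$, the lower bound is trivial for $c\ge2$. Otherwise take $t=d-2$. By the definition of $d$,

$$J_t<\mathrm{tw}_{d-2}(k)=\log\mathrm{tw}_{d-1}(k)<\log\min(q,M).$$

In particular $M>J_t$. Corollary 5 and (4) give

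$$\mathrm{Cost}(k,M,q)\ge\Big(\frac{q}{32\log^5q}\Big)^{d-2}\ge q^{d-O(1)}.$$

For the last claim, $n\ge\log q$ gives $d=\log_k^*q=\log^*q-O(1)$ for fixed $k$. The factor $n\le q$ adds at most 1 to the exponent. $\blacksquare$

*Proof of Theorem 10.* Since $M>J_t$, Corollary 5 gives $\mathrm{Cost}(k,M,q)=\Omega(q^t)$.

For the upper bound, $\Lambda_k(A_0,Q)=1$, and Lemma 13 gives

$$\Lambda_k(A_{j+1},Q)\le A_jQ\cdot\Lambda_k(A_j,A_jQ).$$

By induction, $\Lambda_k(A_t,q)=O(q^t)$ for fixed $k$ and $t$. Since $M\le A_t$, Proposition 7 gives $\mathrm{Cost}(k,M,q)=O(q^t)$. $\blacksquare$
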